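# Computing Optimal Regularizers for Symmetric Norms in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Schneider and Jegelka showed how to compute, for any centrally symmetric instance of online linear optimization, a regularizer with which Follow-the-Regularized-Leader is within a universal constant of the minimax rate. Their algorithm is exponential in the dimension. We give a randomized algorithm that achieves the same guarantee in polynomial time whenever the action and loss sets are unit balls of symmetric norms, or of unitarily invariant matrix norms. The two norms may be unrelated, and the algorithm only evaluates them. It outputs an explicit regularizer of polynomial size and a constant-factor estimate of the minimax rate.

We also show that the guarantee holds at finite horizons. For every centrally symmetric instance in dimension $d$, the minimax regret is within a universal constant of its asymptotic rate after $d$ rounds, and this threshold is optimal.

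## 1 Introduction

In online linear optimization (OLO), a learner and an adversary meet for $T$ rounds. The learner commits to a point $x_t$ of a convex action set $\mathcal X\subset\mathbb R^d$, the adversary reveals a vector $\ell_t$ from a convex loss set $\mathcal L$, and the learner pays $\langle x_t,\ell_t\rangle$. Regret is the amount paid in excess of the best single action.

The optimal regret grows like $\mathrm{Rate}(\mathcal X,\mathcal L)\sqrt T$, and the standard way to approach it is Follow-the-Regularized-Leader (FTRL). How close FTRL comes depends on its regularizer. Good regularizers have mostly been found by hand, one geometry at a time.

Gatmiry, Schneider and Jegelka (2024) proposed to compute them. For centrally symmetric sets lying between balls of radii $r$ and $R$, they find a regularizer that is optimal up to a universal constant in time $(dR/r)^{O(d^2)}$. Their output has exponential size, and they show that even testing strong convexity can take exponentially many queries. The method is therefore confined to small dimension, whereas the choice of regularizer matters most when $d$ is large.

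Many high-dimensional instances are invariant under permutations and sign changes of the coordinates. Their sets are then unit balls of *symmetric norms*. Examples include the $\ell_p$, top-$k$, $k$-support, ordered weighted and Orlicz norms, and their sums and maxima. The matrix counterparts include the Schatten and Ky Fan norms. Symmetric norms are usually handled by separating $O(\log d)$ scales, at the cost of powers of $\log d$. Such factors can be the whole answer: in the experts problem the rate is $\Theta(\sqrt{\log d})$.

### 1.1 Our contributions

We compute a constant-factor optimal regularizer for every pair of symmetric norms in time $d^{O(1)}$ (Theorem 1). Each round of the resulting learner also takes polynomial time. Applied to singular values, the same regularizer is optimal for the corresponding matrix problem (Theorem 4). To our knowledge, no polynomial-time algorithm was known even for approximating the rate of these instances within a constant.

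The proof has two main ingredients. The first is a family of $O(\log d)$ convex statistics of the action such that some function of these statistics is an optimal regularizer. The second is a way to enforce differential inequalities *everywhere* on the space of statistics using only polynomially many constraints. We impose the inequalities at random points, and then apply a smoothing operator that preserves them and averages away the set where they fail.

Our second result concerns all centrally symmetric instances. The rate is defined by a limit, so it could in principle describe only very long games. We prove that it describes the minimax regret at every horizon $T\ge d$ (Theorem 2). The argument also gives a short new proof that FTRL is universal up to a constant.

## 2 Related Work

**Universality of FTRL.** Building on Pisier (1975), Srebro, Sridharan and Tewari (2011) showed that some regularizer is always optimal up to logarithmic factors in $T$. Gatmiry et al. (2024) removed these factors and introduced the plan we follow: smooth an ideal regularizer, approximate it in a finite-dimensional family, and solve a convex program. Theorem 2 is a martingale analogue of the theorem of Tomczak-Jaegermann (1979) that $d$ vectors determine the type 2 constant of a $d$-dimensional space up to a constant.

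**Regularizers for particular geometries.** Explicit regularizers are known for $\ell_p$, Schatten and group norms (Ball, Carlen and Lieb, 1994; Juditsky and Nemirovski, 2008; Kakade, Shalev-Shwartz and Tewari, 2012). Recent refinements treat $\ell_p$ balls (Mayo, 2026) and the spectraplex (Gong et al., 2025). Levy and Duchi (2019) identify geometries in which diagonal quadratic regularizers are optimal. Garling and Tomczak-Jaegermann (1983) study how convexity properties pass from symmetric norms to matrix norms.

**Techniques.** Grouping coordinates into geometric scales is standard for symmetric norms (Andoni et al., 2017; Błasiok et al., 2017), as is enumerating rounded monotone sequences (Chakrabarty and Swamy, 2019). Averages of symmetric norms over random selections of coordinates are classical (Kwapień and Schütt, 1985). Our program uses random features (Rahimi and Recht, 2008) and constraint sampling (de Farias and Van Roy, 2004; Calafiore and Campi, 2005). Theorem 2 combines the Prékopa–Leindler approach to concentration (Bobkov and Ledoux, 2000) with log-Laplace regularizers (Bubeck and Eldan, 2015; Gopi et al., 2023).

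## 3 Preliminaries

### 3.1 Online linear optimization

Let $\mathcal X,\mathcal L\subset\mathbb R^d$ be convex bodies symmetric about the origin, with norms $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal L}$. Write
$$N(\Delta)=\max_{\ell\in\mathcal L}\langle \ell,\Delta\rangle,\qquad h(s)=\max_{x\in\mathcal X}\langle x,s\rangle .$$
Let $V_T$ be the minimax value of the regret $\sum_t\langle x_t,\ell_t\rangle-\min_{x\in\mathcal X}\sum_t\langle x,\ell_t\rangle$, and let $\mathrm{Rate}=\limsup_T V_T/\sqrt T$.

### 3.2 Regularizers and FTRL

FTRL plays a minimizer of $f(x)+\eta\sum_{s<t}\langle x,\ell_s\rangle$ over $\mathcal X$. Strong convexity always refers to $N$, and smoothness to $\|\cdot\|_{\mathcal L}$. The *range* of $f$ is $\sup_{\mathcal X}f-\inf_{\mathcal X}f$. Let $D$ be the infimum of the ranges of 1-strongly convex functions on $\mathcal X$.

**Fact 1** (Kakade et al., 2012). If $f$ is 1-strongly convex with range at most $D'$, then FTRL with $\eta=\sqrt{2D'/T}$ has regret at most $\sqrt{2D'T}$. A closed convex function is $\alpha$-strongly convex if and only if its conjugate is $1/\alpha$-smooth.

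### 3.3 Symmetric norms and oracles

Except in Theorem 2, we make the following assumption.

**Assumption 1.** Both sets are invariant under permutations and sign changes of the coordinates.

We rescale so that $(1,0,\dots,0)$ has norm one in both norms. Then $\|\cdot\|_{\mathcal X}$, $\|\cdot\|_{\mathcal L}$ and $N$ lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Restricting to a coordinate axis gives $D\ge1/2$, and the regularizer $d\|x\|_2^2/2$ gives $D\le d^2/2$. In particular we may assume $d\ge3$.

Write $x^\downarrow$ for the nonincreasing rearrangement of $|x|$. Write $x\prec_w y$ if every partial sum of $x^\downarrow$ is at most the corresponding partial sum of $y^\downarrow$.

**Fact 2** (Bhatia, 1997). If $x\prec_w y$, then $\|x\|\le\|y\|$ in every symmetric norm.

Arithmetic operations, square roots, uniform random samples and evaluations of the two norms have unit cost. All implicit constants are universal. We have not optimized them or the exponent of the running time.

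## 4 Main Results and Overview

**Theorem 1 (Optimal regularizers in polynomial time).** Under Assumption 1, there is a randomized algorithm that runs in time $d^{O(1)}$ and, with probability at least $1-2^{-d}$, outputs a number $\Gamma$ and a regularizer $g$ such that:

1. $\Gamma=\Theta(\mathrm{Rate}^2)$;
2. $g$ is 1-strongly convex on $\mathcal X$ and has range $O(\Gamma)$;
3. the value and a subgradient of $g$ can be computed in time $d^{O(1)}$.

FTRL with $g$ takes time $\mathrm{poly}(d,\log T)$ per round. Its regret is $O(\mathrm{Rate}\sqrt T)$ for every $T$, and $O(V_T)$ for every $T\ge d$.

Our algorithm approximates $D$. The next theorem, proved in Appendix A, connects $D$ to regret.

**Theorem 2 ($d$ rounds suffice).** For all origin-symmetric convex bodies $\mathcal X,\mathcal L\subset\mathbb R^d$ and every $T\ge d$,
$$\tfrac17\sqrt{DT}\le V_T\le\sqrt{2DT}.$$
For $\mathcal X=[-1,1]^d$ and $\mathcal L$ the $\ell_1$ ball, $V_T/\sqrt{DT}\le\sqrt{2T/d}$ for every $T$. Thus the threshold cannot be lowered to $o(d)$.

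Section 5 defines the statistics, together with two conditions on a function $\Psi$ of them that imply strong convexity. Section 6 shows that the conditions can be met with range $O(D)$ and that they survive smoothing. Section 7 finds such a $\Psi$ by convex programming, and Section 8 treats matrices.

## 5 Reducing to Logarithmic Dimension

Let $r_k=2^{k+1}-1$, and let $K$ be the largest integer with $r_K\le d$. Then $r_K\ge d/2$. We index vectors in $\mathbb R^{K+1}$ by $0,\dots,K$.

For $b\in\mathbb R^{K+1}$, let $\bar b\in\mathbb R^d$ equal $b_k$ on the *block* $\{2^k,\dots,r_k\}$ and zero after position $r_K$. Put $b_k^*=\max_{j\ge k}|b_j|$.

A *profile* is a nonincreasing $\lambda\in\mathbb R^{K+1}$ whose entries are powers of two in $[1/d,1]$ and which satisfies $\|\bar\lambda\|_{\mathcal L}\le6$. There are $O(d^2)$ monotone sequences to test, so the profiles can be listed. For $m\in\{1,2\}$, define the norm
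$$\nu_m(b)=\max_{\lambda\text{ a profile}}\ \sum_k2^k\lambda_k^m\,b_k^* .$$

**Lemma 1 (Profiles describe the loss set).** Let $m\in\{1,2\}$ and $b\in\mathbb R^{K+1}$.

(a) Suppose $\ell\in\mathcal L$, and $\theta_{ki}\ge0$ satisfy $\sum_k\theta_{ki}\le1$ and $\sum_i\theta_{ki}\le2^k$. Then $\sum_{k,i}\theta_{ki}b_k^*|\ell_i|^m\le\nu_m(b)$. In particular, $\nu_m(b)\ge\|b\|_\infty$.

(b) We have $\nu_m(b)\le72\max_{\ell\in\mathcal L}\sum_i|\ell_i|^m|\bar b_i|$.

We regard $z\in\mathbb R^{K+1}$ as a list of partial sums at the positions $r_k$. Its *block averages* and *gaps* are the linear functions
$$a_k(z)=2^{-k}(z_k-z_{k-1}),\qquad \gamma_k=a_k-a_{k+1},\qquad \hat\gamma_k=\gamma_{k-1}+\gamma_k,$$
with the conventions $z_{-1}=a_{K+1}=\gamma_{-1}=\gamma_{K+1}=0$.

Let $\Omega_+$ be the open cone where $\gamma_0,\dots,\gamma_K>0$. With $C_0=22$ and $C_{j+1}=6C_j^2$, define nested convex sets
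$$\Omega_j=\{z:\ \gamma_k\ge2^{-j}d^{-5}\text{ and }\gamma_{k+1}\le C_j\gamma_k\text{ for }0\le k\le K,\ \ \bar a(z)\in2\mathcal X\},\qquad j=0,1,2.$$

**Definition 1.** For a positive vector $\gamma$, let $\mathcal C(\gamma)$ consist of the pairs $(p,H)$, with $p$ a positive vector and $H$ a symmetric matrix, such that
$$\nu_2(\gamma/p)\le1,\tag{C1}$$
$$\delta^\top H\delta\ge\nu_1(a(\delta))^2\quad\text{for all }\delta\in\mathbb R^{K+1}.\tag{C2}$$
Division is coordinatewise. We write $J\Psi=(\nabla\Psi,\nabla^2\Psi)$.

The set $\mathcal C(\gamma)$ is closed and convex, and it shrinks as $\gamma$ increases.

**Lemma 2 (Stability and separation).** Suppose all $\gamma_k\ge d^{-5}/2$. If $(p',H')$ is entrywise within $d^{-7}$ of a point of $\mathcal C(\gamma)$, then $2(p',H')\in\mathcal C(\gamma)$. Moreover, $\mathcal C(\gamma)$ has a polynomial-time separation oracle.

Our statistics are softened sums of the $r$ largest coordinates. For a positive vector $u$, let
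$$W_r(u)=\max\Big\{\sum_i\frac{u_is_i}{1+s_i}:\ s\ge0,\ \sum_is_i=r\Big\},\qquad z(u)=\big(W_{r_k}(u)\big)_{k=0}^K .$$
We apply them to $u=|x|+\mu\mathbf 1$, where $\mu=1/\|\mathbf 1\|_{\mathcal X}\ge1/d$. For $x\in\mathcal X$, this vector lies in $U=\{u\in2\mathcal X:u\ge\mu\mathbf 1\}$.

**Lemma 3.** If $u\in U$, then $z(u)\in\Omega_0$.

**Lemma 4 (Reduced conditions → strong convexity).** Suppose $\Psi\in C^2(\Omega_+)$ satisfies $J\Psi(z)\in\mathcal C(\hat\gamma(z))$ on $\Omega_0$. Then
$$f_\Psi(x)=\Psi(z(u))+z_0(u),\qquad u=|x|+\mu\mathbf 1,$$
is $\Omega(1)$-strongly convex on $\mathcal X$.

Condition (C2) handles perturbations that move the block averages. Perturbations within a block are seen by the curvature of $W_{r_k}$. The chain rule multiplies this curvature by $\partial_k\Psi$, and (C1) makes those multipliers large enough. The proofs for this section are in Appendix B.

## 6 A Smooth Optimal Function of the Statistics

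Asking for (C1) and (C2) costs only a constant factor.

**Lemma 5 (Ideal regularizer → reduced conditions).** There is $\Psi^\star\in C^2(\Omega_+)$ with $J\Psi^\star(z)\in\mathcal C(\gamma(z))$ on $\Omega_+$ and $|\Psi^\star|=O(D)$ on $\Omega_2$.

Fix a piecewise polynomial $C^3$ probability density $\chi$ supported on $[1/40,1/20]$. Draw $\zeta_0,\dots,\zeta_K$ independently from $\chi$, and define
$$(A_\zeta z)_k=z_k-\zeta_k2^k\gamma_k(z),\qquad S\Psi(z)=\mathbb E\,\Psi(A_\zeta z).$$
The linear map $A_\zeta$ lowers each vertex of the concave polygon $(r_k,z_k)$ toward the chord joining its neighbors.

**Lemma 6 (Smoothing preserves the conditions).** Every $A_\zeta$ maps $\Omega_+$ into itself, and $\Omega_j$ into $\Omega_{j+1}$ for $j=0,1$. If $z\in\Omega_+$ and $(p,H)\in\mathcal C(\gamma(A_\zeta z))$, then
$$160\,(A_\zeta^\top p,\ A_\zeta^\top HA_\zeta)\in\mathcal C(\hat\gamma(z)).$$

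Both lemmas are proved in Appendix C.

## 7 A Convex Program of Polynomial Size

For $z\in\Omega_+$, the point $A_\zeta z$ has density
$$\kappa(z,z')=\prod_k\frac1{2^k\gamma_k(z)}\,\chi\Big(\frac{z_k-z_k'}{2^k\gamma_k(z)}\Big).$$
On $\Omega_1$, a single density $\pi$ dominates all of these up to a polynomial factor. Given independent samples $z^1,\dots,z^M$ from $\pi$, define the *features*
$$\phi_m(z)=\frac{\kappa(z,z^m)}{M\pi(z^m)} .$$

**Lemma 7 (Sampling the smoothing operator).** There are $P=d^{O(1)}$ and a density $\pi$ on $\Omega_+$, which can be sampled and evaluated in polynomial time, with the following properties.

(a) For $z\in\Omega_1$, the kernel $\kappa(z,z')$ and its partial derivatives in $z$ of order at most three are bounded in absolute value by $P\pi(z')$.

(b) Let $j\in\{0,1\}$, and let $\Psi\in C^2(\Omega_+)$ satisfy $|\Psi|\le B$ on $\Omega_{j+1}$. If $M\ge\mathrm{poly}(d,1/\epsilon)$, then with probability at least $1-2^{-d-2}$, the function $\sum_m\Psi(z^m)\phi_m-S\Psi$ and its partial derivatives of order at most two are bounded by $\epsilon B$ throughout $\Omega_j$.

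The algorithm uses three independent samples from $\pi$, each of polynomial size. Put $\epsilon_0=d^{-7}/P$.

1. Form features from the first sample, and write $\Psi_\alpha=\sum_m\alpha_m\phi_m$.
2. Let $\mathcal T$ be the set of points of the second sample that lie in $\Omega_1$. For $\Gamma=1,2,4,\dots$, up to $O(d^2)$, run the ellipsoid method with inner radius $\epsilon_0$ on the program
$$\|\alpha\|_\infty\le\Gamma,\qquad J\Psi_\alpha(z)\in\mathcal C(\gamma(z))\quad\text{for all }z\in\mathcal T.\tag{1}$$
Stop at the first solution. Double it, round it to $\epsilon_0\mathbb Z^M$, and call the result $\alpha$.
3. Using the third sample $\tilde z^m$ and its features $\tilde\phi_m$, output $\Gamma$ and
$$\Psi=320\sum_m\Psi_\alpha(\tilde z^m)\tilde\phi_m .$$

**Theorem 3 (Program solution → optimal reduced regularizer).** The algorithm runs in time $d^{O(1)}$. With probability at least $1-2^{-d}$, we have $\Gamma=O(D)$, and every $z\in\Omega_0$ satisfies $|\Psi(z)|=O(\Gamma)$ and $J\Psi(z)\in\mathcal C(\hat\gamma(z))$.

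Appendix D proves Lemma 7 and Theorem 3, and deduces Theorem 1.

## 8 Unitarily Invariant Norms

For a real $d\times d'$ matrix $Y$ with $d\le d'$, let $\sigma(Y)$ be its vector of singular values. By von Neumann's theorem, every unitarily invariant norm is a symmetric norm of $\sigma(Y)$.

**Theorem 4 (Matrix instances).** Consider OLO with action set $\{Y:\sigma(Y)\in\mathcal X\}$ and loss set $\{Z:\sigma(Z)\in\mathcal L\}$. On the event of Theorem 3, a constant multiple of $f_\Psi\circ\sigma$ is 1-strongly convex with respect to $N\circ\sigma$ and has range $O(D)$. FTRL with this regularizer is within a universal constant of the minimax regret for every $T\ge d$.

Each round takes one singular value decomposition and one vector FTRL step. The proof is in Appendix E. We leave open whether a polynomial-time learner can match $V_T$ within a constant when $T$ is much smaller than $d$.

## A An Ideal Regularizer from $d$ Rounds

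*Proof of Theorem 2.* The upper bound is Fact 1. For the lower bound, put $\epsilon=V_T/T$ and define
$$\Phi_0=h,\qquad \Phi_{t+1}(s)=\sup_{\ell\in\mathcal L}\tfrac12\big(\Phi_t(s+\ell)+\Phi_t(s-\ell)\big).$$
Thus $\Phi_t(s)$ is the supremum of $\mathbb E\,h(s+\sum_{i\le t}\pm\ell_i)$, where the signs are independent and uniform and each $\ell_i$ may depend on earlier signs. Every learner has expected loss zero against such a sequence, so $\Phi_T(0)\le V_T$. It follows that $h\le\Phi_t\le h+V_T$ for $t\le T$.

By telescoping, the average $\Phi=\frac1T\sum_{t=0}^{T-1}\Phi_t$ satisfies
$$\tfrac12\big(\Phi(s+\ell)+\Phi(s-\ell)\big)\le\Phi(s)+\epsilon\qquad(\ell\in\mathcal L).$$
Its conjugate $f$ takes values in $[-V_T,0]$ on $\mathcal X$. Testing $f(x)$ at $s+\ell$ and $f(y)$ at $s-\ell$, and maximizing over $s$, gives
$$\tfrac12\big(f(x)+f(y)\big)\ge f\big(\tfrac{x+y}2\big)+\tfrac12\langle\ell,x-y\rangle-\epsilon.\tag{2}$$

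We now remove the additive error. Normalize volume so that $\mathcal X$ has volume one, and let
$$Z(s)=\int_{\mathcal X}e^{(\langle s,x\rangle-f(x))/\epsilon}\,dx .$$
The Prékopa–Leindler inequality states that nonnegative functions with $F_1(x)F_2(y)\le F_0(\frac{x+y}2)^2$ satisfy $\int F_1\int F_2\le(\int F_0)^2$. Together with (2), it gives
$$Z(s+\ell)Z(s-\ell)\le e^2Z(s)^2 .$$
Let $x,x'$ be independent, with density proportional to the integrand of $Z(s)$. The last inequality says that $\mathbb E\cosh(\langle\ell,x-x'\rangle/\epsilon)\le e^2$. Hence $\mathrm{Var}\langle\ell,x\rangle\le(e^2-1)\epsilon^2<7\epsilon^2$.

The Hessian of $G=\epsilon\ln Z$ is $\mathrm{Cov}(x)/\epsilon$, so $G$ is $7\epsilon$-smooth. Its conjugate $G^*$ is therefore $1/(7\epsilon)$-strongly convex, and $G^*\ge-G(0)\ge-V_T$.

For $x\in\mathcal X/2$, integrating over $x+\mathcal X/2$ and applying Jensen's inequality gives $Z(s)\ge2^{-d}e^{\langle s,x\rangle/\epsilon}$. Thus $G^*(x)\le\epsilon d\ln2$. The function $x\mapsto28\epsilon\,G^*(x/2)$ is 1-strongly convex on $\mathcal X$, so for $T\ge d$,
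$$D\le28\epsilon^2(T+d\ln2)\le49V_T^2/T .$$

In the cube example, playing zero gives $V_T\le T$. Replacing the coordinates of $0$ by random signs, one at a time, raises the mean of a 1-strongly convex function by at least $1/2$ each time. Hence $D\ge d/2$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 1

(a) Let $\lambda_k$ be $\max(\ell^\downarrow_{2^k},1/d)$ rounded up to a power of two. Then $\bar\lambda_i\le2\ell^\downarrow_{\lceil i/2\rceil}+2/d$. So $\|\bar\lambda\|_{\mathcal L}\le4+2$, and $\lambda$ is a profile.

For each $j$, the weights $\sum_{k\le j}\theta_{ki}$ lie in $[0,1]$ and total at most $r_j$. Therefore
$$\sum_{k\le j}\sum_i\theta_{ki}|\ell_i|^m\le\sum_{i\le r_j}(\ell_i^\downarrow)^m\le\sum_{k\le j}2^k\lambda_k^m .$$
The claim follows because $b^*$ is a nonnegative combination of indicators of initial intervals. For the last assertion, take $\ell=(1,0,\dots,0)$ and the single weight $\theta_{01}=1$.

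(b) Fix a profile $\lambda$ and $\tau\ge0$. If $\{k:b_k^*>\tau\}$ is nonempty, it equals $\{0,\dots,j\}$ with $|b_j|>\tau$. At least $2^j$ entries of $|\bar b|$ then exceed $\tau$. Also, the first $r_j$ entries of $\bar\lambda^m$ sum to at most twice its first $2^j$ entries. Integrating over $\tau$ gives
$$\sum_k2^k\lambda_k^mb_k^*\le2\sum_i\bar\lambda_i^m\,\bar b_i^\downarrow .$$
Every permutation of $\bar\lambda/6$ lies in $\mathcal L$, which proves (b). ∎

### B.2 Proof of Lemma 2

Let $(p,H)\in\mathcal C(\gamma)$ be the nearby point. Condition (C1) implies $p\ge\gamma$, so $p'\ge p/2$. Since $\|\delta\|_\infty\le d\,\|a(\delta)\|_\infty\le d\,\nu_1(a(\delta))$, we have
$$|\delta^\top(H'-H)\delta|\le d^{-7}(K+1)^2d^2\,\nu_1(a(\delta))^2\le\tfrac12\nu_1(a(\delta))^2 .$$
This proves stability.

For separation, first test $p\ge\gamma$. On that region, (C1) is a list of $O(d^2)$ explicit convex inequalities.

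For (C2), the indices attaining the suffix maxima $a_k^*$ are specified by a subset of $\{0,\dots,K\}$. Allowing for signs, $\nu_1(a(\delta))$ is the maximum of $O(d^23^K)=d^{O(1)}$ explicit expressions $|\langle w,\delta\rangle|$. So (C2) is the list of semidefinite constraints $H\succeq ww^\top$. ∎

### B.3 Proof of Lemma 3

Put $y_i=\sqrt{u_i}$. The unique maximizer defining $W_r(u)$ is $s_i=(y_i/c(r)-1)_+$, where $c(r)$ is chosen so that $\sum_is_i=r$. Set $c(0)=\max_iy_i$. For $r>0$ and $I=\{i:y_i>c(r)\}$,
$$c(r)=\frac{\sum_{i\in I}y_i}{r+|I|},\qquad W_r(u)=\sum_{i\in I}u_i-\frac{(\sum_{i\in I}y_i)^2}{r+|I|}.\tag{3}$$
In particular, $W_r$ can be computed by sorting.

Let $q=c^2$, a continuous function of $r$. Apart from finitely many $r$, we have $\partial_rW_r=q$ and $-q'=2q/(r+|I|)$. As $r$ grows, $q$ decreases and $I$ grows, so $q$ is convex. Since $1\le|I|\le d$, the function $(r+1)c(r)$ is nondecreasing, and $-q'\ge q/d$ for $r\le d$.

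Write $c_k=c(r_k)$, including $c_{-1}=c(0)$. At $z=z(u)$,
$$c_{k-1}\le2c_k,\qquad a_k=\int_1^2q(2^k\tau-1)\,d\tau\in[c_k^2,\,c_{k-1}^2].\tag{4}$$
For $k<K$ it follows that
$$\gamma_k=\int_1^2\big[q(2^k\tau-1)-q(2^{k+1}\tau-1)\big]d\tau\ge\frac32\cdot\frac{2^kc_K^2}{d}.$$
Convexity of $q$ gives $\gamma_{k+1}\le2\gamma_k$ when $k+1<K$. Since $2^{K-1}>d/8$, we also have $\gamma_K=a_K\le4c_K^2\le22\gamma_{K-1}$. Moreover $c_K^2\ge\mu/(d+1)^2$, so every gap is at least $c_K^2/d\ge d^{-5}$.

Finally, $s/(1+s)\le\min(s,1)$ gives $z_k\le\sum_{i\le r_k}u_i^\downarrow$. The partial sums of $\bar a$ are linear between the positions $r_k$, while those of $u^\downarrow$ are concave. Hence $\bar a\prec_wu$, and $\bar a\in2\mathcal X$. ∎

### B.4 Proof of Lemma 4

We keep the notation of B.3. Let $I_k=\{i:y_i>c_k\}$ and
$$G(u)=\Psi(z(u))+z_0(u),\qquad p=\nabla\Psi(z(u))+(1,0,\dots,0).$$
Uniqueness of the maximizers makes $G$ continuously differentiable, with
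$$\partial_iG=\sum_kp_k(1-c_k/y_i)_+\ge0.\tag{5}$$

Along a segment in $\mathcal X$, the signs of the coordinates and the sets $I_k$ change only finitely often, because they are defined semialgebraically. By (5), the derivative of $f_\Psi$ can only jump upward at these points. It therefore suffices to differentiate (3) twice in an arbitrary direction $\Delta$, with the sets $I_k$ held fixed, and prove
$$\ddot G=\Omega\big(N(\Delta)^2\big).\tag{6}$$

*Derivatives.* Let $b_i=\Delta_i/u_i$, and let $\beta_k$ be the average of $b_i$ over $I_k$ with weights $y_i$. From (3),
$$z_k=\sum_iy_i(y_i-c_k)_+,\qquad \dot z_k=\sum_iy_i(y_i-c_k)_+b_i,\qquad Q_k:=\ddot z_k=\frac{c_k}2\sum_{i\in I_k}y_i(b_i-\beta_k)^2 .$$
The chain rule and (C2) give
$$\ddot G\ge\nu_1(\dot a)^2+\sum_kp_kQ_k.\tag{7}$$

Put $\rho_k=c_{k-1}^2-c_k^2$ and $v=(\rho/p)^*$. By (4), $\rho_k\le a_{k-1}-a_{k+1}=\hat\gamma_k$ for $k\ge1$. Also $\rho_0\le2\le2p_0$. Condition (C1) and the triangle inequality yield
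$$\nu_2(v)\le3,\qquad \rho_k\le v_kp_k.\tag{8}$$

Let $e_{ki}=(y_i-c_k)_+-(y_i-c_{k-1})_+$. This vanishes for $i\notin I_k$ and is at most $c_{k-1}-c_k\le\rho_k/(2c_k)$. We have $2^ka_k=\sum_iy_ie_{ki}$ and $2^k\dot a_k=\sum_iy_ie_{ki}b_i$. Cauchy–Schwarz and $a_k\le4c_k^2$ give
$$(\dot a_k-\beta_ka_k)^2\le4^{-k}\Big(\sum_iy_ie_{ki}^2\Big)\frac{2Q_k}{c_k}\le4\cdot2^{-k}\rho_kQ_k.\tag{9}$$

*Assigning coordinates to blocks.* Let $s_{ki}=(y_i/c_k-1)_+$. Then $s_{-1,i}=0$ and $\sum_i(s_{ki}-s_{k-1,i})=2^k$.

Averaging $u$ over permutations shows that its mean is at most $2\mu$, so $\sum_iy_i\le d\sqrt{2\mu}$. At $c=\sqrt\mu/1.05$, every term of $\sum_i(y_i/c-1)$ is positive, and the sum is at most $(1.05\sqrt2-1)d<r_K$. Hence $c_K\le\sqrt\mu/1.05$, and $s_{Ki}\ge1/20$ for all $i$.

Let $\theta_{ki}$ be the length of $[s_{k-1,i},s_{ki}]\cap[1/40,1/20]$. Then $\sum_k\theta_{ki}=1/40$ and $\sum_i\theta_{ki}\le2^k$. Whenever $\theta_{ki}>0$,
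$$\tfrac{41}{40}c_k<y_i\le1.05\,c_{k-1}\le2.1\,c_k,\qquad \theta_{ki}\le y_i\Big(\frac1{c_k}-\frac1{c_{k-1}}\Big)\le\frac{\rho_k}{c_k^2}.\tag{10}$$
For such a pair, $u_i\le5a_k$. Writing $\Delta_i=u_i(b_i-\beta_k)+u_i\beta_k$, we obtain
$$|\Delta_i|\le5|\dot a_k|+R_{ki},\qquad R_{ki}=u_i|b_i-\beta_k|+5|\dot a_k-\beta_ka_k| .$$
By (9) and (10),
$$\sum_i\theta_{ki}R_{ki}^2\le(4\cdot2.1^3+200)\rho_kQ_k\le240\rho_kQ_k .$$

*Conclusion.* For $\ell\in\mathcal L$, Lemma 1(a), Cauchy–Schwarz and (8) give
$$\begin{aligned}\frac{|\langle\ell,\Delta\rangle|}{40}&\le\sum_{k,i}\theta_{ki}|\ell_i||\Delta_i|\\&\le5\nu_1(\dot a)+\Big(\sum_{k,i}\theta_{ki}v_k\ell_i^2\Big)^{1/2}\Big(\sum_k\frac{240\rho_kQ_k}{v_k}\Big)^{1/2}\\&\le5\nu_1(\dot a)+\Big(720\sum_kp_kQ_k\Big)^{1/2}.\end{aligned}$$
By (7), this is at most $(745\,\ddot G)^{1/2}$, which proves (6). ∎

## C Smoothing the Regularizer

### C.1 Proof of Lemma 5

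*A regularizer on all of $\mathbb R^d$.* Take a 1-strongly convex function on $\mathcal X$ with range at most $2D$. We may assume that it is even and vanishes at $0$. Its conjugate $\Phi_1$ is 1-smooth and satisfies $0\le\Phi_1(s)\le\|s\|_{\mathcal L}^2/2$ and $\Phi_1\ge h-2D$.

The sum $\sum_{j\ge1}8^j\Phi_1(s/4^j)$ is 1-smooth, vanishes at $0$, and is at least $2^jh-2\cdot8^jD$ for each $j\ge1$. Its conjugate is therefore 1-strongly convex on $\mathbb R^d$, with values between $0$ and $16D(1+\|x\|_{\mathcal X})^3$. Convolving with a smooth density supported in $\mathcal X$ gives an infinitely differentiable, 1-strongly convex $f$ with
$$0\le f(x)\le16D(2+\|x\|_{\mathcal X})^3 .$$

*Resampling.* Let $i_1,\dots,i_d$ be uniform in $\{1,\dots,d\}$ and $\xi_1,\dots,\xi_d$ uniform in $[-1,1]$, all independent. Write $\tilde x=(x_{i_j})_j$, and define
$$F(x)=\mathbb E f(Y),\qquad Y_j=\xi_j\tilde x_j .$$

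We first bound $F$. We may assume $|x|$ is nonincreasing. The variables $Z_m=|\{j:i_j\le m\}|/m$, read from $m=d$ down to $1$, form a martingale. By Doob's inequality, $\Lambda=\max_mZ_m\ge1$ satisfies $\mathbb E\Lambda^3\le\frac{27}8\mathbb EZ_1^3=O(1)$.

At every threshold, $|\tilde x|$ has at most $\Lambda$ times as many larger entries as $|x|$. Hence $\tilde x\prec_w\Lambda x$, and $0\le F=O(D)$ on $2\mathcal X$.

Each index is sampled with probability at least $1/2$. Discarding repeated indices and applying Jensen's inequality gives $\mathbb EN(\tilde\Delta)\ge N(\Delta)/2$. Since $\mathbb E|\xi_j|=1/2$,
$$\Delta^\top\nabla^2F(x)\Delta\ge\mathbb E\,N\big((\xi_j\tilde\Delta_j)_j\big)^2\ge N(\Delta)^2/16.\tag{11}$$

*The gradient.* Fix $x$. Let $\psi(s)$ be the expected value of $f$ at $Y$ after a uniformly chosen coordinate has been replaced by $s$. This is a convex $C^2$ function of $s$. Conditioning on $i_j=i$ shows that
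$$\partial_iF(x)=\varphi(x_i),\qquad\text{where }\varphi(s)=\mathbb E[\xi\psi'(\xi s)]$$
and $\xi$ is uniform in $[-1,1]$. The same function $\varphi$ serves for every $i$. It is nondecreasing, and $\varphi(0)=0$.

Put $\xi'=\xi\mathbf 1\{|\xi|\le1/2\}$ and $w(a)=\mathbb E[\xi'^2\psi''(\xi a)]$. For $a>0$ and $s\in[a/2,a]$,
$$\varphi'(s)=\frac1{2s^3}\int_{-s}^s\tau^2\psi''(\tau)\,d\tau\ge\frac1{2a^3}\int_{-a/2}^{a/2}\tau^2\psi''(\tau)\,d\tau=w(a).\tag{12}$$

Averaging strong convexity over sign changes of a direction $b$ gives $\sum_j\partial_{jj}f\,b_j^2\ge N(b)^2$ at every point. Since $\mathbb E|\xi'|=1/8$,
$$\sum_iw(x_i)\Delta_i^2=\mathbb E\sum_j\partial_{jj}f(Y)\,(\xi_j'\tilde\Delta_j)^2\ge N(\Delta)^2/256 .$$
In particular $w(x_i)>0$. Taking $\Delta_i=\ell_i/w(x_i)$ yields
$$\sum_i\ell_i^2/w(x_i)\le256\qquad(\ell\in\mathcal L).\tag{13}$$

*Restriction to block vectors.* Consider $z\mapsto F(\bar a(z))$ at a point of $\Omega_+$. By (12), its $k$-th partial derivative is
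$$p_k=\varphi(a_k)-\varphi(a_{k+1})\ge w(a_k)\gamma_k/2 .$$
Lemma 1(b) and (13) give $\nu_2(\gamma/p)=O(1)$. Lemma 1(b) and (11) show that its Hessian in direction $\delta$ is $\Omega(\nu_1(a(\delta))^2)$. A constant multiple is the required $\Psi^\star$. ∎

### C.2 Proof of Lemma 6

Let $z'=A_\zeta z$. With the convention $z_{K+1}=z_K$,
$$z_k'=\zeta_kz_{k-1}+(1-\tfrac32\zeta_k)z_k+\tfrac12\zeta_kz_{k+1}.$$
So $A_\zeta$ is tridiagonal, has entries in $[0,1]$, and has diagonal entries at least $1/2$. Direct substitution gives
$$a_k'=a_k-\zeta_k\gamma_k+\tfrac12\zeta_{k-1}\gamma_{k-1}\qquad(k\le K),\tag{14}$$
$$\gamma_k'=(1-\tfrac32\zeta_k)\gamma_k+\tfrac12\zeta_{k-1}\gamma_{k-1}+\zeta_{k+1}\gamma_{k+1}\qquad(k<K),$$
and $\gamma_K'=a_K'$. On $\Omega_+$ we therefore have
$$\max(\gamma_k/2,\ \hat\gamma_k/80)\le\gamma_k'\le\gamma_{k-1}+\gamma_k+\gamma_{k+1}.\tag{15}$$
For $z\in\Omega_j$, this gives $\gamma'_{k+1}\le3C_j^2\gamma_k\le6C_j^2\gamma_k'$. Also $z'\le z$, so $\bar a(z')\prec_w\bar a(z)$. This proves the inclusions.

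Since $(A_\zeta^\top p)_k\ge p_k/2$, inequality (15) gives $\hat\gamma_k/(A_\zeta^\top p)_k\le160\gamma_k'/p_k$. This proves (C1).

For (C2), apply (14) to an arbitrary $\delta$, with $a=a(\delta)$ and $a'=a(A_\zeta\delta)$. Setting $a^*_{-1}=a_0^*$, we get $(a'-a)_k^*\le\frac3{20}a_{k-1}^*$. Profiles are nonincreasing, so $\sum_k2^k\lambda_ka^*_{k-1}\le3\nu_1(a)$. Thus $\nu_1(a'-a)\le\frac9{20}\nu_1(a)$, and $\nu_1(a')\ge\nu_1(a)/2$. ∎

## D Calculating the Regularizer

### D.1 Proof of Lemma 7

Let $L=\lceil\log_2C_2\rceil+1$. Consider integer sequences $n_0,\dots,n_K$ with
$$-5\log_2d-3\le n_k\le1,\qquad n_{k+1}\le n_k+L .$$
The sequence $Lk-n_k$ is nondecreasing, has $O(\log d)$ terms, and lies in an interval of length $O(\log d)$. Hence there are $2^{O(\log d)}=d^{O(1)}$ such sequences.

Define $\pi$ by choosing one of them uniformly, drawing each $\gamma_k$ uniformly from $[2^{n_k},2^{n_k+1})$, and solving for $z$. These boxes cover $\Omega_2$, where every gap is at most $2$. The map $z\mapsto\gamma$ has determinant $\prod_k2^{-k}$. Therefore
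$$\pi(z')\ge d^{-O(1)}\prod_k\big(2^k\gamma_k(z')\big)^{-1}\qquad(z'\in\Omega_2).\tag{16}$$

(a) Let $z\in\Omega_1$. The kernel and its derivatives vanish unless $z'=A_\zeta z$ for some $\zeta\in[1/40,1/20]^{K+1}$. In that case $z'\in\Omega_2$.

A derivative of order at most three is a sum of at most $(K+1)^3$ products. In each product, the undifferentiated factors are $O(1)/(2^k\gamma_k(z))$, and at most three factors are $d^{O(1)}/(2^k\gamma_k(z))$. Since $K=O(\log d)$, the derivative is at most $d^{O(1)}\prod_k(2^k\gamma_k(z))^{-1}$.

By (15), $\gamma_k(z')\le3C_1^2\gamma_{k-1}(z)$ for $k\ge1$. Also $\gamma_0(z')\le2\le4d^5\gamma_K(z)$. Hence $\prod_k\gamma_k(z')\le d^{O(1)}\prod_k\gamma_k(z)$, and (16) proves (a).

(b) At a fixed $z\in\Omega_j$, each derivative of $\sum_m\Psi(z^m)\phi_m$ of order at most two is an average of independent variables bounded by $PB$. Its expectation is the corresponding derivative of $S\Psi$. By (a), both are $dPB$-Lipschitz on the convex set $\Omega_j\subset[0,2d]^{K+1}$.

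Apply Hoeffding's inequality and a union bound over an $\epsilon/(4dP)$-net of $\Omega_j$. The logarithm of its size is $O(\log d\cdot\log(dP/\epsilon))$, so polynomially many samples suffice. ∎

### D.2 Proof of Theorem 3

Take $\epsilon=d^{-O(1)}$ sufficiently small, and choose the sizes of the first and third samples by Lemma 7(b). Call $\alpha$ *feasible at* $z$ if $J\Psi_\alpha(z)\in\mathcal C(\gamma(z))$.

On $\Omega_1$, the entries of $J\Psi_\alpha$ are bounded by $P\|\alpha\|_\infty$. Lemma 2 therefore gives the following rule:

> (∗) If $\alpha$ is feasible at $z\in\Omega_1$ and $\|\alpha'-2\alpha\|_\infty\le\epsilon_0$, then $\alpha'$ is feasible at $z$.

*The program has a small solution.* Lemmas 5 and 6 and convexity give $160J(S\Psi^\star)(z)\in\mathcal C(\gamma(z))$ on $\Omega_1$. Apply Lemma 7(b) to $\Psi^\star$, and recall that $D\le d^2/2$. By Lemma 2, the vector $\alpha_m^\star=320\Psi^\star(z^m)$ is feasible throughout $\Omega_1$.

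The coefficients with $z^m\notin\Omega_2$ have no effect on $\Omega_1$, so we set them to zero. Then $\|\alpha^\star\|_\infty=O(D)$. By (∗), once $\Gamma\ge2\|\alpha^\star\|_\infty+1$, the feasible set of (1) contains a ball of radius $\epsilon_0$. Lemma 2 supplies separation, so the ellipsoid method stops in polynomial time with $\Gamma=O(D)$.

Again by (∗), the doubled and rounded vector $\alpha$ is feasible on $\mathcal T$, and $\|\alpha\|_\infty\le3\Gamma$. Applying Lemma 7(b) to the constant function $1$ gives $\sum_m\phi_m\le2$ on $\Omega_1$. Hence $|\Psi_\alpha|\le6\Gamma$ there.

*The solution is feasible outside a small set.* Condition on the first sample. There are $d^{O(M)}$ grid vectors with sup norm $O(d^2)$. Suppose one of them is infeasible on a subset of $\Omega_1$ of $\pi$-measure more than $\epsilon$. A second sample of size $M'$ misses this subset with probability at most $e^{-\epsilon M'}$.

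Take $M'=O((M\log d+d)/\epsilon)$. By a union bound, with probability at least $1-2^{-d-2}$, our $\alpha$ is feasible on $\Omega_1$ outside a set $\mathcal B$ with $\pi(\mathcal B)\le\epsilon$.

*Smoothing removes the exceptional set.* Fix any $z\in\Omega_0$. By Lemma 7(a), $\Pr(A_\zeta z\in\mathcal B)\le P\epsilon$. We have
$$J(S\Psi_\alpha)(z)=\mathbb E\big(A_\zeta^\top\nabla\Psi_\alpha(A_\zeta z),\ A_\zeta^\top\nabla^2\Psi_\alpha(A_\zeta z)A_\zeta\big),$$
and the entries of the integrand are $O(P\Gamma)$. Conditioning on $A_\zeta z\notin\mathcal B$ changes the expectation by $O(P^2\Gamma\epsilon)$. By Lemma 6 and convexity, 160 times the conditional expectation lies in $\mathcal C(\hat\gamma(z))$.

Finally, apply Lemma 7(b) to $\Psi_\alpha$ and the third sample. For every $z\in\Omega_0$, the pair $\frac12J\Psi(z)$ is within $O(P^2\Gamma\epsilon)\le d^{-7}$ of $\mathcal C(\hat\gamma(z))$, and $|\Psi(z)|=O(\Gamma)$. Lemma 2 gives $J\Psi(z)\in\mathcal C(\hat\gamma(z))$.

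We used four events, each failing with probability at most $2^{-d-2}$. ∎

### D.3 Proof of Theorem 1

By Theorem 3 and Lemma 4, a constant multiple $g$ of $f_\Psi$ is 1-strongly convex. Since $0\le z_0\le2$ and $\Gamma\ge1$, its range is $O(\Gamma)$. Hence $D=O(\Gamma)$. Together with $\Gamma=O(D)$ and Theorem 2, this gives $\Gamma=\Theta(D)=\Theta(\mathrm{Rate}^2)$.

Formulas (3) and (5) give values and subgradients in polynomial time. Fact 1 and Theorem 2 give the regret bounds.

Each FTRL step minimizes an explicit convex function over a body with a membership oracle. The ellipsoid method solves it to accuracy $(dT)^{-O(1)}$ in time $\mathrm{poly}(d,\log T)$ (Grötschel, Lovász and Schrijver, 1988). By strong convexity, we obtain a point of $\mathcal X$ within $N$-distance $1/T$ of the exact iterate. This adds at most $1$ to the regret. ∎

## E Proof of Theorem 4

The function $f_\Psi$ is convex and invariant under signed permutations, so $f_\Psi\circ\sigma$ is convex (Lewis, 1995). By continuity, it suffices to consider segments on which the singular values are positive and distinct outside a finite set. Along such a segment the sets $I_k$ change finitely often. Convexity handles these exceptional points, so we need only bound the second derivative elsewhere.

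Rotate so that the current matrix is diagonal, with $\sigma_1>\dots>\sigma_d>0$, and let $E$ be the direction. Second-order perturbation theory for the symmetric dilation gives $\dot\sigma_i=E_{ii}$ and
$$\ddot\sigma_i=\sum_{j\le d,\ j\ne i}\Big[\frac{(E_{ij}+E_{ji})^2}{2(\sigma_i-\sigma_j)}+\frac{(E_{ij}-E_{ji})^2}{2(\sigma_i+\sigma_j)}\Big]+\sum_{j>d}\frac{E_{ij}^2}{\sigma_i}.$$
Use the notation of B.4 with $u=\sigma+\mu\mathbf 1$, and write $G_i=\partial_iG$. By (6), the second derivative is at least
$$\Omega\big(N(\operatorname{diag}E)^2\big)+\sum_iG_i\ddot\sigma_i.\tag{17}$$

Suppose $\theta_{ki}>0$. Every chord of $s\mapsto(1-c_k/\sqrt s)_+$ from a point $s\in[0,u_i)$ to $u_i$ has slope at least $1/(200c_k^2)$. Indeed, the slope is at least $c_k/(2y_i^3)$ if $s\ge c_k^2$, and at least $1/(41u_i)$ otherwise. Both bounds suffice by (10). Put
$$\omega_i=\frac1{200}\sum_{k:\,\theta_{ki}>0}\frac{p_k}{c_k^2}.$$
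Then (5) gives $G_i\ge\omega_i\sigma_i$, and $G_i-G_j\ge\omega_i(\sigma_i-\sigma_j)$ for $i<j$. Collecting the terms for each pair of indices,
$$\sum_iG_i\ddot\sigma_i\ge\frac12\sum_{i\ne j}\omega_{\min(i,j)}E_{ij}^2.\tag{18}$$

By Cauchy–Schwarz, (10) and (8),
$$\frac1{1600}=\Big(\sum_k\theta_{ki}\Big)^2\le200\,\omega_i\sum_k\frac{\theta_{ki}^2c_k^2}{p_k}\le200\,\omega_i\sum_k\theta_{ki}v_k .$$
Lemma 1(a) now gives $\sum_i\ell_i^2/\omega_i=O(1)$ for all $\ell\in\mathcal L$.

Let $\sigma(Z)\in\mathcal L$. The diagonal of any matrix is weakly majorized by its singular values (Bhatia, 1997). Applying this to $Z$, $ZZ^\top$ and $Z^\top Z$ gives $\operatorname{diag}Z\in\mathcal L$ and
$$\sum_{i\ne j}\frac{Z_{ij}^2}{\omega_{\min(i,j)}}\le\sum_{i\le d}\frac{(ZZ^\top)_{ii}+(Z^\top Z)_{ii}}{\omega_i}\le2\max_{\ell\in\mathcal L}\sum_i\frac{\ell_i^2}{\omega_i}=O(1).$$
Split $\langle Z,E\rangle$ into its diagonal and off-diagonal parts. By (17), (18) and Cauchy–Schwarz, its square is at most a constant times the second derivative. Maximizing over $Z$ proves strong convexity with respect to $N\circ\sigma$.

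The range is that of $f_\Psi$, so FTRL has regret $O(\sqrt{DT})$. An adversary restricted to diagonal losses faces the vector game, since the diagonal of every matrix action lies in $\mathcal X$. By Theorem 2, the matrix minimax regret is therefore at least $V_T\ge\sqrt{DT}/7$ for $T\ge d$. ∎
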